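# Global Complexity of Restarted Hybrid Conjugate Gradient Methods in Valleys with One Stiff Direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear conjugate gradient (CG) methods are used because they follow narrow valleys much faster than steepest descent. Their known global complexity bounds nevertheless grow polynomially with the steepness of the valley walls. We study objectives whose curvature may be as large as $L$ in one unknown direction and is of order $\ell$ in the others. We treat every convex combination of the Hestenes–Stiefel and Dai–Yuan parameters that satisfies a two-sided descent condition, including the hNPRPDY method of Choufa and Ziadi. The steps are arbitrary strong Wolfe steps with $\sigma\le1/6$, and the method is restarted every $m\asymp\log(2L/\ell)$ iterations.

In a straight valley, convex or not, a gradient of norm at most $\varepsilon$ is found in $O(m(1+\ell\Delta/\varepsilon^2))$ iterations, where $\Delta$ is the initial gap. Thus $L$ enters only through a logarithm. For $\mu$-strongly convex functions whose curvature is bounded by a matrix with largest eigenvalues $L\ge\ell$, the gap is halved every $O(m^2\ell/\mu)$ iterations. A curved valley adds a term proportional to $L^{1/3}$. On the Rosenbrock function this exponent is optimal among methods whose line searches never go uphill. No continuity of the Hessian is assumed. Without restarts, hNPRPDY can need $\Omega(\sqrt L)$ iterations in a straight valley.

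**Mathematics Subject Classification:** 90C30, 90C60, 65K05.

**Key words:** hybrid conjugate gradient method, conjugacy condition, strong Wolfe line search, restart, ill-conditioning, global complexity.

## 1 Introduction

Consider the problem

$$\min\{f(x):x\in\mathbb R^n\},$$

where $n\ge2$ and $f$ is a $C^1$ function with finite infimum $f_*$. Write $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$, $s_k=x_{k+1}-x_k$ and $\Delta=f(x_0)-f_*$. A CG method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1}$$

The step $\alpha_k>0$ is subject to the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{2}$$

Throughout, $0<\delta<\sigma\le1/6$, which includes the customary value $\sigma=0.1$. Table 1 lists the parameters that we need.

**Table 1: Conjugate gradient parameters**

| Parameter | Reference |
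|---|---|
| $\beta_k^{HS}=g_{k+1}^Ty_k/y_k^Td_k$ | Hestenes–Stiefel [13] |
| $\beta_k^{FR}=\Vert g_{k+1}\Vert^2/\Vert g_k\Vert^2$ | Fletcher–Reeves [12] |
| $\beta_k^{DY}=\Vert g_{k+1}\Vert^2/y_k^Td_k$ | Dai–Yuan [7] |
| $\beta_k^{NPRP}=\beta_k^{FR}\left(1-\dfrac{\lvert g_{k+1}^Tg_k\rvert}{\Vert g_{k+1}\Vert\,\Vert g_k\Vert}\right)$ | Zhang [20] |

Hybrid methods are built from these formulas by truncation or by convex combination. The truncated parameters of Dai and Yuan [8] are

$$\beta_k^{hDY}=\max\Big\{-\tfrac{1-\sigma}{1+\sigma}\beta_k^{DY},\min\{\beta_k^{HS},\beta_k^{DY}\}\Big\},\qquad \beta_k^{hDYz}=\max\{0,\min\{\beta_k^{HS},\beta_k^{DY}\}\}.$$

Andrei [2] used a convex combination of HS and DY. Choufa and Ziadi [5] combine NPRP with DY, and choose the weight from the conjugacy condition $d_{k+1}^Ty_k=0$. They point out that the usual estimate

$$\alpha_k\ge\frac{(1-\sigma)|g_k^Td_k|}{L\|d_k\|^2}, \tag{3}$$

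where $L$ is a Lipschitz constant of $\nabla f$, gives no uniform lower bound on the steps. Estimate (3) also makes no use of conjugacy. This raises the question of whether the conjugacy condition, even after truncation, forces longer steps on nonquadratic functions.

For quadratics and exact searches the answer is classical: CG removes the effect of isolated large eigenvalues [3]. Luenberger [17] used this fact to obtain asymptotic rates for restarted CG on penalty functions. That is the closest precursor of our result.

The global theory is much less favorable. Das Gupta et al. [9] give smooth strongly convex examples on which the Polak–Ribière–Polyak and FR methods do no better than steepest descent. The restarted methods of [4, 18] have nonconvex complexity bounds, and the method of [15] attains the accelerated convex rate by switching to accelerated gradient steps. All these bounds are polynomial in $L$.

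Outside the CG family, large eigenvalues can be removed by using the curvature matrix [10] or leading Hessian eigenvectors [11]. They can also be removed when the objective splits into well-conditioned strongly convex functions on orthogonal subspaces [16].

We show that standard hybrid methods, once restarted, remove one stiff direction without any such information. In a straight valley, the $m$ steps that follow a restart satisfy

$$\sum_{k<m}\alpha_k|g_k^Td_k|\ \ge\ c_0\,\frac{\min_{k<m}\|g_k\|^2}{\ell+1.1^{-m}L},$$

where $c_0>0$ is absolute and $\ell$ bounds the remaining curvature. The curvature across the valley may vary arbitrarily in $[-L,L]$, so no quadratic model need be accurate over even one step. To our knowledge, this gives the first global complexity bound for a standard nonlinear CG method in which the largest curvature enters only logarithmically.

The rest of this section defines the methods and verifies their descent property. Section 2 proves the complexity bounds. Section 3 treats the Rosenbrock function and shows that restarts are needed.

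### 1.1 Convex combination methods

We consider parameters of the form

$$\beta_k=(1-\vartheta_k)\beta_k^{HS}+\vartheta_k\beta_k^{DY},\qquad 0\le\vartheta_k\le1, \tag{4}$$

whose directions satisfy

$$\frac45\le q_k:=\frac{-g_k^Td_k}{\|g_k\|^2}\le\frac65. \tag{5}$$

The weights may otherwise be chosen in any way.

In hNPRPDY, the conjugacy condition is solved for the weight between NPRP and DY, and this weight is truncated to $[0,1]$. Hence $\beta_k^{hNPRPDY}$ is the point nearest to $\beta_k^{HS}$ in the interval with endpoints $\beta_k^{NPRP}$ and $\beta_k^{DY}$. We take this description, given in [5] at equation (10), as the definition.

The restarted algorithm is as follows.

**Step 1: Initialization.** Choose $x_0$, an integer $m\ge2$ and $0<\delta<\sigma\le1/6$. Put $k=0$ and $d_0=-g_0$.

**Step 2: Stopping test.** Stop if $g_k=0$ or the required accuracy has been reached.

**Step 3: Line search.** Take any $\alpha_k$ satisfying (2), and put $x_{k+1}=x_k+\alpha_kd_k$.

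**Step 4: New direction.** If $m$ divides $k+1$, put $d_{k+1}=-g_{k+1}$. Otherwise use (1) with a parameter (4) for which $d_{k+1}$ satisfies (5).

**Step 5.** Increase $k$ by one and go to Step 2.

The $m$ steps between consecutive restarts form a *cycle*.

### 1.2 Sufficient descent property

**Theorem 1.** *Under (2) with $\sigma\le1/6$, the parameters hNPRPDY, hDY, hDYz and DY have the form (4). Their directions satisfy (5), with or without restarts.*

*Proof.* We use Al-Baali's induction [1]. At a restart, $q_k=1$. Suppose that (5) holds at $k$, and put

$$\omega_k=\frac{g_{k+1}^Td_k}{-g_k^Td_k}\in[-\sigma,\sigma].$$

Then $y_k^Td_k>0$ and $\beta_k^{DY}>0$. Each of the four parameters is the projection of $\beta_k^{HS}$ onto an interval containing $\beta_k^{DY}$, which gives (4). Each also satisfies $|\beta_k|\le\max\{\beta_k^{FR},\beta_k^{DY}\}$. Therefore

$$|q_{k+1}-1|=\frac{|\beta_kg_{k+1}^Td_k|}{\|g_{k+1}\|^2}\le\max\Big\{|\omega_k|q_k,\frac{|\omega_k|}{1+\omega_k}\Big\}\le\frac15.\qquad\square$$

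The proof shows that $\vartheta_k=1$ is always admissible. Any other rule of the form (4) can therefore be made to satisfy (5) by increasing its weight when necessary.

## 2 Global complexity analysis

Let $\Lambda=\{x:f(x)\le f(x_0)\}$. This set need not be bounded. We work under either of two assumptions. The algorithm uses none of the objects in them, apart from an estimate of $\log(L/\ell)$ when $m$ is chosen.

**Assumption 1 (a valley, possibly curved and nonconvex).** *There are constants $\ell,L>0$ and $\kappa\ge0$ with $\ell+\kappa\|\nabla f\|\le L$ on $\Lambda$, and unit vectors $a(x)$ for $x\in\Lambda$, with the following property. For all $x,x'\in\Lambda$ and $s=x'-x$, one can write*

$$\nabla f(x')-\nabla f(x)=Ya(x')+z,\qquad Y\in\mathbb R,\quad z\in\mathbb R^n,$$

*where*

$$\|a(x')-a(x)\|\le\kappa\|s\|,\qquad \|z\|\le(\ell+\kappa\|\nabla f(x)\|)\|s\|,\qquad |Y|\le L\big(|a(x')^Ts|+\kappa\|s\|^2\big).$$

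We call the valley *straight* if $\kappa=0$. An example is $f(x)=h(x)+P(a^Tx)$, where $\|a\|=1$, $\nabla h$ is $\ell$-Lipschitz and $P'$ is $L$-Lipschitz with $L\ge\ell$.

**Assumption 2 (a convex function with one large eigenvalue).** *The function $f$ is convex and*

$$f(x+s)\le f(x)+\nabla f(x)^Ts+\tfrac12s^TMs\qquad(x,s\in\mathbb R^n),$$

*where $M$ is symmetric positive definite and its two largest eigenvalues are $L\ge\ell$.*

For example, logistic regression with feature vectors $v_i$ and regularizer $\frac\mu2\|x\|^2$ satisfies Assumption 2 with $M=\mu I+\frac14\sum_iv_iv_i^T$. The next lemma shows that Assumption 1 covers the penalization of one regular nonlinear constraint.

**Lemma 1.** *Let $f(x)=h(x)+P(w(x))$, where $\nabla h$, $P'$ and $\nabla w$ are Lipschitz with constants $\ell_0$, $L_0$ and $\kappa$. Suppose that $1\le\|\nabla w\|\le B$, $\|\nabla h\|\le H$ and $\|\nabla f\|\le\Gamma$ on $\Lambda$. Then Assumption 1 holds with $\ell=\ell_0+\kappa H$ and $L=\max\{B^2L_0,\ell+\kappa\Gamma\}$.*

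*Proof.* Take $a=\nabla w/\|\nabla w\|$. On $\Lambda$ this is the projection of $\nabla w$ onto the unit ball, so it is $\kappa$-Lipschitz. Put

$$Y=\big(P'(w(x'))-P'(w(x))\big)\|\nabla w(x')\|,$$

$$z=\nabla h(x')-\nabla h(x)+P'(w(x))\big(\nabla w(x')-\nabla w(x)\big).$$

The required bounds follow from $|P'(w(x))|\le\|\nabla f(x)\|+H$ and $|w(x')-w(x)|\le B|a(x')^Ts|+\frac\kappa2\|s\|^2$. $\square$

Now fix one cycle and relabel its iterates $x_0,\dots,x_m$. They all lie in $\Lambda$. Let

$$\gamma=\min_{0\le k<m}\|g_k\|>0.$$

Following Dai and Yuan [7], we normalize each direction by its slope:

$$e_k=\frac{d_k}{-g_k^Td_k},\qquad t_k=\alpha_k|g_k^Td_k|.$$

Then $s_k=t_ke_k$, $g_k^Te_k=-1$, $g_{k+1}^Te_k=\omega_k$ and $y_k^Te_k=1+\omega_k$. We also put

$$r_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad c_k=\frac{g_k^Tg_{k+1}}{\|g_k\|\|g_{k+1}\|},\qquad \chi_k=\frac{c_k}{r_k},\qquad \tau_k=\|g_k\|^2\|e_k\|^2\ge1.$$

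Lemmas 2–4 concern a single index $k\le m-2$. We omit this index and write $+$ for $k+1$.

**Lemma 2 (Approximate conjugacy).** *There are numbers $\xi$ and $\nu$ such that*

$$e_+=\xi e-(1+\xi\omega)\frac{g_+}{\|g_+\|^2},\qquad |\xi\omega|\le\frac14,\qquad |\xi|\le\frac32\Big(1+\frac1r\Big), \tag{6}$$

$$y^Te_+=\nu(1+\omega)\chi,\qquad 0\le\nu\le\frac32, \tag{7}$$

$$(\xi-1)(1+\omega\chi)=(\nu-1)(1+\omega)\chi. \tag{8}$$

*If $\omega\chi\ge-1$, then $\nu\le1$.*

*Proof.* Since $\beta^{HS}=(1-\chi)\beta^{DY}$, we have $\beta=\rho\beta^{DY}$ with $\rho=1-(1-\vartheta)\chi$. Dividing (1) by $q_+\|g_+\|^2$ gives

$$e_+=\xi e-\frac{g_+}{q_+\|g_+\|^2},\qquad \xi=\frac{\rho}{q_+(1+\omega)}.$$

The inner product with $g_+$ yields $1/q_+=1+\xi\omega$. Now (6) follows from (5), $q_+(1+\omega)\ge2/3$ and $|\rho|\le1+1/r$.

Direct computation gives

$$y^Td_+=\vartheta\chi\|g_+\|^2,\qquad q_+(1+\omega)=\vartheta+(1-\vartheta)(1+\omega\chi).$$

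Thus (7) and the last assertion hold with $\nu=\vartheta/(q_+(1+\omega))$. Finally, (6) gives $y^Te_+=\chi-1+\xi(1+\omega\chi)$. Comparing this with (7) proves (8). $\square$

The analysis rests on the product of the two quantities

$$Q_k=|a_k^Te_k|\,\|g_k\|,\qquad W_k=\Big(1-\frac{15}{16\tau_k}\Big)^{1/2}\in\Big[\frac14,1\Big).$$

Under Assumption 1, $a_k=a(x_k)$. Under Assumption 2, $a_k$ is a fixed unit eigenvector of $M$ for the eigenvalue $L$. Thus $Q_k$ measures the stiff component of the direction, while $W_k$ measures its departure from steepest descent. Conjugacy will multiply $Q_k$ by roughly $|c_k|$ or less. The next lemma shows that $W_k$ cannot grow by more than the reciprocal factor.

**Lemma 3 (Angle inequality).** *We have $|c|W_+\le W$. Moreover:*

*(a) if $r>2/3$, then $|c|\le\sqrt2\,W$;*

*(b) if $r\le|\omega|$, then $\tau_+W_+^2\le\tau/16$.*

*Proof.* Define $\varphi,\psi\in[0,\pi/2]$ by $\cos\varphi=\tau^{-1/2}$ and $\sin\psi=|\omega|/(r\sqrt\tau)$. These two numbers are the absolute cosines of the angles that $e$ makes with $g$ and $g_+$. Note that $W^2=\sin^2\varphi+\frac1{16}\cos^2\varphi$.

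Split both gradients into components parallel and orthogonal to $e$. The Cauchy–Schwarz inequality gives

$$|c|\le\cos\varphi\sin\psi+\sin\varphi\cos\psi\le W(1+15\sin^2\psi)^{1/2}. \tag{9}$$

If $r>2/3$, then $\sin\psi\le1/4$, and (a) follows.

The component of $e_+$ along $g_+$ has norm $1/\|g_+\|$. By (6), its orthogonal component is $\xi$ times that of $e$. Hence

$$\tau_+-1=\xi^2(r^2\tau-\omega^2)=\xi^2r^2\tau\cos^2\psi. \tag{10}$$

It follows that $(\tau_+-1)\sin^2\psi=\xi^2\omega^2\cos^2\psi\le\frac1{16}\cos^2\psi$. Therefore

$$\tau_+\big[W_+^2(1+15\sin^2\psi)-1\big]=15\Big[(\tau_+-1)\sin^2\psi-\tfrac1{16}\cos^2\psi\Big]\le0.$$

Together with (9), this proves $|c|W_+\le W$.

If $r\le|\omega|$, then (10) gives $\tau_+-1\le(\tau-1)/16$. This proves (b), because $\tau_+W_+^2=\tau_+-15/16$. $\square$

Write $y_k=Y_ka_{k+1}+z_k$, using the decomposition in Assumption 1 or, under Assumption 2, the orthogonal decomposition. The deviation of step $k$ from an ideal valley is measured by

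$$\zeta_k=\big(\|z_k\|+\|a_{k+1}-a_k\|\,\|g_k\|\big)\|e_k\|.$$

**Lemma 4.** *If $Q\le2$ and $\zeta\le1/100$, then*

$$|Ya_+^Te-(1+\omega)|\le\zeta, \tag{11}$$

$$(Q+\zeta)\|y\|\ge(1+\omega-2\zeta)\|g\|, \tag{12}$$

$$Q_+\le\nu|c|Q+20\zeta. \tag{13}$$

*Proof.* Put $u=a_+^Te$ and $v=a_+^Te_+$. Then $|u|\|g\|\le Q+\zeta$ and $|u|\|z\|\le\zeta$. Also

$$Yu=1+\omega-z^Te,\qquad Yv=\nu(1+\omega)\chi-z^Te_+.$$

The first identity gives (11). It also shows that $|u|\|y\|$ is within $2\zeta$ of $1+\omega$, which gives (12).

Eliminating $Y$ from the two identities yields

$$(1+\omega)(v-\nu\chi u)=v\,z^Te-u\,z^Te_+. \tag{14}$$

By (6),

$$\|g_+\|\|e_+\|\le\tfrac54+\tfrac32(\|g\|+\|g_+\|)\|e\|. \tag{15}$$

Consequently

$$|u|\|z\|\|g_+\|\|e_+\|\le\tfrac54\zeta+\tfrac32\zeta|u|(2\|g\|+\|y\|)\le10\zeta.$$

Multiply (14) by $\|g_+\|/(1+\omega)$ to obtain

$$Q_+\le\nu|c|(Q+\zeta)+\tfrac65\zeta(Q_++10).$$

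Since $\nu\le3/2$, this implies $Q_+\le4$. Substituting this bound on the right gives (13). $\square$

We now follow a whole cycle. While the accumulated deviation is small, the gradient norm first falls geometrically and then rises geometrically. In particular, a prolonged zigzag at constant amplitude is impossible.

**Lemma 5.** *Let $1\le K\le m-1$, and suppose that*

$$\sum_{k<K}\zeta_k\le\frac1{2500}. \tag{16}$$

*Put $\bar Y=\max_{k<K}|Y_k|$. Then*

$$\|e_k\|\le\frac{250}{\gamma},\qquad \|g_k\|\le13\bar Y\qquad(0\le k\le K), \tag{17}$$

*and*

$$(13\bar Y)^2\ge1.1^{K-1}\gamma^2. \tag{18}$$

*Proof.* **The invariant.** We show by induction that

$$Q_kW_k\le0.26+20\sum_{j<k}\zeta_j\le0.27\qquad(k\le K). \tag{19}$$

At the restart, $\tau_0=1$, $W_0=1/4$ and $Q_0\le1$. Suppose that (19) holds at some $k<K$. Then $Q_k\le2$, so Lemma 4 applies.

If $\omega\chi\ge-1$, then $\nu\le1$. By (13) and Lemma 3, $Q_+W_+\le QW+20\zeta$.

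If $\omega\chi<-1$, then $r<|\omega||c|$ and $\omega c<0$. When $\omega>0$, we get $\|y\|\le(1+\omega)\|g\|$. When $\omega<0$, we have $c>r$, so

$$\|y\|^2=(1+r^2-2rc)\|g\|^2\le\|g\|^2.$$

In both cases (12) gives $Q\ge5/6-3\zeta\ge0.81$. Hence $W\le1/3$, that is, $\tau\le135/128$. Since $Q_+^2\le\tau_+$, Lemma 3(b) gives $Q_+W_+\le\sqrt\tau/4<0.26$. This proves (19).

**The two phases.** Let $p$ be the first index below $K$ with $r_p>2/3$. Put $p=K$ if there is none.

If $p<K$, then $|\omega_p\chi_p|\le1/4$, so $\nu_p\le1$. Lemma 3(a), (13) and (19) give

$$Q_{p+1}\le0.27\sqrt2+20\zeta_p\le0.382+20\zeta_p.$$

Whenever $k<K$ and $Q_k\le0.39$, inequality (12) gives $\|y_k\|\ge2.1\|g_k\|$. Then $r_k\ge1.1$, so $\nu_k\le1$ and $Q_{k+1}\le Q_k+20\zeta_k$. Since $20\sum_{k<K}\zeta_k\le0.008$, induction yields

$$Q_k\le0.39\quad(p<k\le K),\qquad r_k\ge1.1\quad(p<k<K). \tag{20}$$

**The directions.** For $k<p$ we have $\|y_k\|\le\frac53\|g_k\|$, so (12) gives $Q_k\ge0.49$. Then (19) gives $\tau_k\le2$, and (15) gives $\sqrt{\tau_{k+1}}\le5$. Thus $\|e_k\|\le5/\gamma$ for all $k\le p$. If $p<K$, then (6) also gives $\|e_{p+1}\|\le20/\gamma$.

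Now let $p<k<K$. Since $\|y_k\|\le2r_k\|g_k\|$, inequality (12) gives $1/r_k\le\frac52(Q_k+\zeta_k)$. By (8) and (13),

$$|\xi_k-1|\le\frac75\,\frac{1-\nu_k}{r_k}\le4(1-\nu_k)(Q_k+\zeta_k)\le4(Q_k-Q_{k+1}+21\zeta_k).$$

The right side sums to at most $2$ over $p<k<K$. Every product of the corresponding factors $|\xi_k|$ is therefore at most $\exp(2)$. Iterating (6) and using (20), we obtain

$$\|e_k\|\le\frac{\exp(2)}{\gamma}\Big(20+\frac54\sum_{j\ge1}1.1^{-j}\Big)\le\frac{250}\gamma.$$

**The gradients.** By (11) and $\|e_0\|=1/\|g_0\|$, we have $\|g_0\|\le\frac32\bar Y$. The same bound holds for $\|g_k\|$ when $k\le p$.

Since $\|z_k\|\le\zeta_k/\|e_k\|\le\zeta_k\|g_k\|$, every $k<K$ satisfies

$$\|g_{k+1}\|\le1.01\|g_k\|+\bar Y.$$

For $k=p$, this gives $\|g_{p+1}\|\le3\bar Y$. For $k>p$, we substitute $\|g_k\|\le\|g_{k+1}\|/1.1$ and obtain $\|g_{k+1}\|\le13\bar Y$. This proves (17).

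Finally, $\|g_0\|\ge1.5^p\gamma$ and $\|g_K\|\ge1.1^{K-p-1}\gamma$. Multiplying these inequalities and using (17) gives (18). $\square$

We can now prove the main result.

**Theorem 2.** *Consider any cycle of the algorithm in Section 1.1, and put $S=\sum_{k<m}\alpha_k|g_k^Td_k|$. There is an absolute constant $c_0>0$ such that the following hold.*

*(i) Under Assumption 1,*

$$S\ge c_0\min\Big\{\frac{\gamma^2}{\ell},\ \Big(\frac{\gamma^4}{\kappa^2L}\Big)^{1/3},\ \frac{1.1^m\gamma^2}{L}\Big\},$$

*where the middle term is omitted if $\kappa=0$.*

*(ii) Under Assumption 2,*

$$S\ge c_0\min\Big\{\frac{\gamma^2}{m\ell},\ \frac{1.1^m\gamma^2}{L}\Big\}.$$

*In both cases the cycle decreases $f$ by at least $\delta S$.*

*Proof.* The last assertion follows from (2). Take $c_0=10^{-12}$; we do not optimize this constant.

(i) We may suppose that

$$S\le c_0\gamma^2/\ell,\qquad \kappa^2LS^3\le c_0^3\gamma^4, \tag{21}$$

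since otherwise there is nothing to prove. Assumption 1 gives

$$\zeta_k\le(\ell+2\kappa\|g_k\|)\,t_k\|e_k\|^2. \tag{22}$$

We prove (16) by induction on $K$. As $\|e_0\|=1/\|g_0\|$ and $\kappa\gamma\le L$,

$$\zeta_0\le\frac{\ell S}{\gamma^2}+\frac{2\kappa S}{\gamma}\le c_0+2c_0\Big(\frac{\kappa\gamma}L\Big)^{1/3}\le3c_0.$$

So (16) holds for $K=1$.

Suppose that it holds for some $K\le m-1$. For $k<K$, Assumption 1 together with (11), (17) and (21) gives

$$Y_k^2\le Lt_k|Y_ka_{k+1}^Te_k|+|Y_k|L\kappa t_k^2\|e_k\|^2\le2LS+250^2c_0^{3/2}|Y_k|\sqrt{LS}.$$

Hence $\bar Y\le2\sqrt{LS}$, and (17) gives $\|g_k\|\le26\sqrt{LS}$ for $k\le K$. By (21) and (22),

$$\sum_{k\le K}\zeta_k\le\frac{250^2}{\gamma^2}\big(\ell S+52\kappa\sqrt L\,S^{3/2}\big)\le53\cdot250^2c_0<\frac1{2500}.$$

This completes the induction. Taking $K=m-1$ in (18), we obtain

$$26^2LS\ge1.1^{m-2}\gamma^2, \tag{23}$$

which proves (i).

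(ii) Assumption 2 implies the cocoercivity inequality $y_k^TM^{-1}y_k\le y_k^Ts_k$. This is [19, Theorem 2.1.5] after the change of variables $x\mapsto M^{1/2}x$. Therefore

$$\frac{Y_k^2}{L}+\frac{\|z_k\|^2}{\ell}\le(1+\omega_k)t_k\le2t_k.$$

We may suppose that $S\le c_0\gamma^2/(m\ell)$. If $\|e_k\|\le250/\gamma$ for all $k\le K$, which is true for $K=0$, then

$$\sum_{k\le K}\zeta_k\le\frac{250}{\gamma}\sum_{k\le K}\sqrt{2\ell t_k}\le\frac{250}\gamma\sqrt{2m\ell S}\le250\sqrt{2c_0}<\frac1{2500}.$$

Induction with Lemma 5 gives (16) for $K=m-1$. Since $\bar Y\le2\sqrt{LS}$, inequality (23) follows again. $\square$

**Corollary 1.** *Run the algorithm of Section 1.1 with $m\ge\max\{2,11\ln(L/\ell)\}$. Below, $C$ denotes an absolute constant.*

*(a) Under Assumption 1, an iterate with $\|g_k\|\le\varepsilon$ occurs within*

$$m+\frac{Cm\Delta}{\delta}\Big(\frac{\ell}{\varepsilon^2}+\frac{(\kappa^2L)^{1/3}}{\varepsilon^{4/3}}\Big)$$

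*iterations.*

*(b) Suppose in addition that $\|\nabla f\|^2\ge2\mu(f-f_*)$ on $\Lambda$ for some $\mu>0$, as is the case for $\mu$-strongly convex functions. Then, for $0<\varepsilon\le\Delta$, an iterate with $f(x_k)-f_*\le\varepsilon$ occurs within*

$$\frac{Cm}{\delta}\Big[\Big(1+\frac\ell\mu\Big)\ln\frac{2\Delta}{\varepsilon}+\Big(\frac{\kappa^2L\Delta}{\mu^2}\Big)^{1/3}\Big]$$

*iterations.*

*(c) If Assumption 2 replaces Assumption 1, both bounds hold with $\kappa=0$ and with $m\ell$ in place of $\ell$.*

*Proof.* The choice of $m$ gives $1.1^m/L\ge1/\ell$, so the last term in each minimum of Theorem 2 can be dropped. Part (a) follows by summing the decreases over the cycles with $\gamma>\varepsilon$.

For (b), consider a cycle that starts with gap at most $F$ and ends with gap above $F/2$. In such a cycle $\gamma^2\ge\mu F$. By Theorem 2, the gap therefore falls from $F$ to $F/2$ in at most

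$$1+\frac C\delta\Big[\frac\ell\mu+\Big(\frac{\kappa^2LF}{\mu^2}\Big)^{1/3}\Big]$$

cycles. Sum this over the values $F=2^{-j}\Delta$ that exceed $\varepsilon$. Part (c) follows in the same way from Theorem 2(ii). $\square$

For comparison, steepest descent with exact searches needs $\Omega(L)$ iterations to halve the gap from its worst starting points on $\frac12(LX^2+Z^2)$. This function satisfies both assumptions with $\ell=1$.

**Remark 1 (Cost of the line search).** The line search need not conceal a power of $L$. Suppose that $\nabla f$ is $2L$-Lipschitz on $\mathbb R^n$, and put $\Psi(t)=f(x_k+te_k)-f(x_k)+\delta t$. Bisect $[0,2\Delta/\delta]$, keeping a left endpoint at which $\Psi\le0$ and $\Psi'<0$, and a right endpoint at which one of these conditions fails. Any known upper bound may replace $\Delta$.

The interval always contains a zero of $\Psi'$. Its left endpoint therefore satisfies (2) once its length is at most $(\sigma-\delta)/(2L\|e_k\|^2)$. For the four methods of Theorem 1 we have $|\rho|\le7/5$ in Lemma 2, so $|\xi_k|\le2.1$. Hence $\|e_k\|\le4^m/\varepsilon$ while the gradient norms exceed $\varepsilon$. For fixed $\delta$ and $\sigma$, each search then takes $O(m+\log(2+L\Delta/\varepsilon^2))$ evaluations.

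**Remark 2 (Two stiff directions).** Allowing two arbitrary stiff directions would admit every smooth nonconvex function on $\mathbb R^2$. For that class, with normalized Lipschitz constant and gap, deterministic methods need $\Omega(1/\varepsilon)$ function and gradient evaluations [14]. After rescaling, this is $\Omega(\sqrt{L\Delta}/\varepsilon)$. In the nonconvex case, an evaluation count polylogarithmic in $L$ therefore cannot extend to two arbitrary stiff directions.

## 3 Two test problems

Both problems are treated analytically. Points of $\mathbb R^2$ are written $(X,Z)$.

### 3.1 The Rosenbrock function

For $A\ge1$, let

$$R_A(X,Z)=(1-X)^2+A(Z-X^2)^2,\qquad x_0=(-1,1).$$

**Theorem 3.** *(i) With $m=\lceil11\ln(8A)\rceil$ and $0<\varepsilon\le1$, the algorithm of Section 1.1 reaches $R_A\le\varepsilon$ in*

$$O\Big(\delta^{-1}\ln(8A)\big(A^{1/3}+\ln(1/\varepsilon)\big)\Big)$$

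*iterations.*

*(ii) Every polygonal path from $x_0$ to $\{R_A\le1\}$ along which $R_A$ is nonincreasing has at least $(A/256)^{1/3}$ segments.*

*Proof.* Put $w=Z-X^2$. On $\Lambda$ we have $|1-X|\le2$ and $|w|\le2/\sqrt A$.

(i) Lemma 1 applies with $\ell_0=\kappa=2$, $L_0=2A$, $B=\sqrt{37}$, $H=4$ and $\Gamma=4+4\sqrt{37A}$. It gives $\ell=10$ and $L=74A$. The identities

$$\partial_ZR_A=2Aw,\qquad \partial_XR_A+2X\partial_ZR_A=-2(1-X)$$

show that $R_A\le10\|\nabla R_A\|^2$ on $\Lambda$. Now apply Corollary 1(b).

(ii) Parametrize one segment by $[0,1]$, and let $b$ be its increment in $X$. Since $R_A$ is nonincreasing, $(w^2)'\le4|b|/A$. On any interval where $|w|$ increases, it therefore gains at most $2\sqrt{|b|/A}$.

The function $w$ is a polynomial of degree at most two with $w''=-2b^2$. Hence $|w|$ has at most two intervals of increase, and its total variation is at least $b^2/2$. The net change equals twice the positive variation minus the total variation, so

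$$|w(1)|-|w(0)|\le8\sqrt{|b|/A}-b^2/2.$$

Sum over the $N$ segments, recalling that $w=0$ at $x_0$. With $E=\sum_jb_j^2$, Hölder's inequality gives

$$E\le16A^{-1/2}N^{3/4}E^{1/4}.$$

The path ends at a point with $X\ge0$, so $\sum_j|b_j|\ge1$ and $E\ge1/N$. Hence $N^{3/2}\ge\sqrt A/16$. $\square$

Part (ii) applies to every method whose searches stop at or before the first local minimizer, including Newton and quasi-Newton methods. A strong Wolfe step of this kind always exists: take the first step at which the slope equals $\sigma$ times its initial value. With such searches, the restarted hybrids are optimal for reaching $R_A\le1$, up to a factor $O(\ln(8A))$.

### 3.2 The role of restarts

The restart enters the proof only through the initial value in (19). Crowder and Wolfe [6] showed that a wrong initial direction destroys finite termination on quadratics. In the next example, a single step on a nonquadratic function creates a lasting zigzag.

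**Theorem 4.** *For every $L\ge16$ there are a function on $\mathbb R^2$ with bounded level sets and a starting point such that Assumption 1 holds with $\ell=1$ and $\kappa=0$, and $\Delta\le5$, with the following property. Without restarts, each of hNPRPDY, hDY, hDYz and DY admits steps satisfying (2) for which*

$$\|g_k\|>1\qquad\text{for all }k\le\sigma\sqrt L/2.$$

By Corollary 1(a), the same methods restarted with $m=\lceil11\ln L\rceil$ reach $\|g_k\|\le1$ in $O(\delta^{-1}\ln L)$ iterations, for every choice of strong Wolfe steps.

*Proof.* Let $G=L^{1/4}\ge2$ and $f(X,Z)=P(X)+h(Z)$. Define

$$P'(X)=\begin{cases}-2/G,&X\le-1/G,\\ G+LX,&X\ge-2/G^3,\end{cases}\qquad h'(Z)=\begin{cases}Z-1,&Z\le0,\\-1,&0\le Z\le1,\\ Z-2,&Z\ge1,\end{cases}$$

and interpolate $P'$ linearly on the remaining interval. The slope there has modulus at most $2G^2\le L$. Thus $P'$ is $L$-Lipschitz, $h'$ is $1$-Lipschitz and $f$ is coercive. For $x_0=(-1/G,-1)$, integration gives $\Delta\le4+1/(2G^2)\le5$.

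Take $\alpha_0=1/2$. Then $g_0=(-2/G,-2)$, $x_1=(0,0)$ and $g_1=(G,-1)$, so $g_0^Tg_1=0$. The decrease is at least $3/2$ and $t_0\le5/2$, so (2) holds. Since $\beta_0^{HS}=\beta_0^{DY}$, all four methods use this value.

We claim that, for $1\le k\le\sigma G^2/2$, the run can be continued with

$$g_k=((-1)^{k+1}G,-1),\qquad e_k=\Big(\frac{(-1)^kD_k}{G},1-D_k\Big),\qquad D_k=\frac{G^2}{2(G^2+1)}\Big(\frac{G^2-1}{G^2+1}\Big)^{k-1}.$$

The DY update is (6) with $\xi=1$, and it gives the formula for $e_1$.

Given the formulas at $k$, choose $t_k=2/(G^2D_k)$. This moves $X$ from one of the points $0$ and $-2/G^3$ to the other. Bernoulli's inequality gives

$$0\le1-2D_k\le\frac{2k-1}{G^2+1}\le\sigma.$$

Hence $t_k\le5/G^2$, and $Z$ stays in $[0,1]$ over the stated range of $k$. The new gradient therefore has the claimed form, and $\omega_k=2D_k-1\in[-\sigma,0]$. The function $P$ has equal values at the two points, so $f$ decreases by $t_k(1-D_k)\ge t_k/2$. Thus (2) holds.

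Since $g_k^Tg_{k+1}<0$, we have $\beta_k^{HS}>\beta_k^{DY}$. By Theorem 1,

$$\beta_k^{DY}=\frac1{q_k(1+\omega_k)}\ge\frac56>\frac2{G^2+1}=\beta_k^{NPRP}.$$

All four methods therefore select $\beta_k^{DY}$. Substitution in (6) gives the formula for $e_{k+1}$, which completes the induction. Every gradient constructed has norm greater than one. $\square$

## Conclusion

The conjugacy condition places the hNPRPDY parameter between the HS and DY parameters. Together with the descent bounds (5) and periodic restarts, this forces long steps along a valley with one stiff direction, for every strong Wolfe search with $\sigma\le1/6$.

The stiffness $L$ then costs one logarithmic factor in a straight valley, and two under the convex matrix bound. In a curved valley it also contributes a term of order $L^{1/3}$, an exponent that monotone line searches cannot improve. Without restarts, the dependence on $L$ can be polynomial even in a straight valley. We have not determined the largest admissible $\sigma$, or whether the second logarithm in the convex case is needed.
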